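# A spectral generalization bound for learning algorithms with sample-dependent stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a deterministic learning algorithm with bounded loss and i.i.d. data. Suppose a nonnegative matrix bounds, additively, how replacing any set of training examples changes the losses at those examples and their replacements. We prove a high probability generalization bound that depends only on the eigenvalues of this matrix. The matrix may depend on the sample, and its norm may be arbitrarily large. The proof rests on a determinant inequality for maps on the discrete cube. As an application, we bound the zero-one generalization gap of classifiers with $\gamma$-stable scores by $\tilde O(\gamma+n^{-1/2})$ when the training scores have bounded density near zero. The usual margin argument gives $\sqrt\gamma$.

## 1 Introduction

Stability arguments bound the generalization gap by asking how much a predictor changes when a training example is replaced. Bousquet and Elisseeff [3] measured this change by its worst-case value $\gamma$. For a loss in $[0,L]$, work of Feldman and Vondrák [7] and Bousquet et al. [4] led to the bound $O(\gamma\log(1/\delta)+L\sqrt{\log(1/\delta)/n})$ of Nguyen-Cung and Nguyen [13]. Dewasurendra [6] showed that this bound is optimal.

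Several relaxations of the worst-case hypothesis have been studied. Kutin and Niyogi [11] let stability fail with small probability. Wu and Nichani [18] extended the bound of [4] to that setting, and asked for realistic applications and a distribution-dependent treatment of stochastic gradient descent (SGD). Yuan and Li [19] use moments of the change, and Deng et al. [5] let it depend on the pair of examples involved. All of these results need the changes to be small in some norm.

We show that it suffices to control eigenvalues. Let $\Gamma_{ij}$ bound the influence of example $j$ on the loss at example $i$ and at its independent replacement. We require the bounds to add up when several examples are replaced together (Definition 2.3). For a deterministic algorithm with i.i.d. data and loss in $[0,L]$, we prove that with probability $1-\delta$,

$$
|R(A_S)-R_{\rm emp}(A_S)|\lesssim \frac{\sum_k\lambda_k+\sqrt{u\sum_k|\lambda_k|^2}+u\max_k|\lambda_k|}{n}+L\sqrt{\frac un}. \tag{1}
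$$

Here the $\lambda_k$ are the eigenvalues of $\Gamma$, and $u=\log(4\log_2(2n)/\delta)$. The matrix may be chosen after seeing the data. For a fixed matrix one can take $u=\log(4/\delta)$, and $\Gamma=\gamma\mathbf 1\mathbf 1^\top$ then recovers the optimal bound for uniform stability.

Eigenvalues are determined by the products $\Gamma_{i_1i_2}\Gamma_{i_2i_3}\cdots\Gamma_{i_mi_1}$. Thus (1) charges an algorithm only for influence that returns to its source. For example, a matrix with $\gamma n$ rows of ones and all other rows zero has operator and Frobenius norm $n\sqrt\gamma$, but its only nonzero eigenvalue is $n\gamma$. Matrices of roughly this shape arise when a stable score is thresholded. When the training scores have bounded density near zero, we thereby improve the stability term for classification error from $\sqrt\gamma$ to $\gamma$, up to logarithms.

The closest earlier argument is that of Nguyen-Cung and Nguyen [13], from whom we take the idea of reading an exponential moment as a count of fixed points of a random map. They bound a second factorial moment, assuming uniformly small influences. We instead condition on one fixed point and bound the probability that it is the only one from below by a determinant. The result is a discrete counterpart of Ramer's Gaussian change of variables formula [15]. Exact results when all cycles vanish are known for Boolean networks [16] and Poisson processes [14].

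Section 2 defines influence bounds and proves a lemma on random thresholds. Section 3 proves the determinant inequality and the generalization bounds, and examines their sharpness. Section 4 treats classification and SGD, and Section 5 discusses limitations.

## 2 Preliminaries

A learning algorithm maps a sample $S=(z_1,\dots,z_n)$ of i.i.d. examples to a hypothesis $A_S$. Algorithms are deterministic, all maps are measurable, and the loss $\ell$ takes values in $[0,L]$. We write

$$R(A_S)=\mathbb E_z\,\ell(A_S,z),\qquad R_{\rm emp}(A_S)=\frac1n\sum_i\ell(A_S,z_i).$$

Let $S'=(z_1',\dots,z_n')$ be an independent copy of $S$. For $J\subseteq[n]$, the sample $S^J$ has $z_j'$ in place of $z_j$ for each $j\in J$. The letters $c,C$ denote positive absolute constants.

An algorithm is *$\gamma$-uniformly stable* if replacing one example never changes the loss at any point by more than $\gamma$. Our benchmark is the following result.

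**Theorem 2.1** (Nguyen-Cung and Nguyen [13]). *For a $\gamma$-uniformly stable algorithm and $u\ge2$, with probability at least $1-e^{-u}$,*

$$|R(A_S)-R_{\rm emp}(A_S)|\le C\big(\gamma u+L\sqrt{u/n}\big).$$

Wu and Nichani work with the following relaxation.

**Definition 2.2** (Weak hypothesis stability [11, 18]). *An algorithm is $(\gamma,\delta_1)$ weakly hypothesis stable if, with probability at least $1-\delta_1$ over $S$ and an independent example $z'$, replacing any one example of $S$ by $z'$ changes the loss at every point by at most $\gamma$.*

We keep track of which example influences which. We also allow a limit on the number of replacements and a set of exceptional examples.

**Definition 2.3** (Influence bound). *Let $\Gamma$ be a nonnegative $n\times n$ matrix, let $r\in[1,\infty]$, and let $B\subseteq[n]$. The triple $(\Gamma,r,B)$ is an influence bound at $(S,S')$ if*

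$$|\ell(A_{S^J},z)-\ell(A_S,z)|\le\sum_{j\in J}\Gamma_{ij}$$

*whenever $J\subseteq[n]\setminus B$, $|J|\le r$, $i\in J$ and $z\in\{z_i,z_i'\}$.*

This is a property of a single pair $(S,S')$. The basic case is $r=\infty$ and $B=\emptyset$.

For a nonnegative $N\times N$ matrix $Q$ with complex eigenvalues $\lambda_1,\dots,\lambda_N$, put

$$\rho(Q)=\max_k|\lambda_k|,\qquad \sigma(Q)=\Big(\sum_k|\lambda_k|^2\Big)^{1/2}.$$

Let $D(Q)=\det(I-Q)$ if $\rho(Q)<1$, and $D(Q)=0$ otherwise. When $\rho(Q)<1$ we have $-\log D(Q)=\sum_{m\ge1}\operatorname{tr}(Q^m)/m$. Since $\operatorname{tr}(Q^m)\le\sigma(Q)^2\rho(Q)^{m-2}$ for $m\ge2$,

$$-\log D(Q)\le\operatorname{tr}Q+\sigma(Q)^2\qquad\text{if }\rho(Q)\le\tfrac12. \tag{2}$$

For $u\ge1$, the *cost* of a triple whose matrix has order $N$ is

$$\varepsilon_u(\Gamma,r,B)=\frac{\operatorname{tr}\Gamma+\sigma(\Gamma)\sqrt u+\rho(\Gamma)u}{N}+L\left(\sqrt{\frac uN}+\frac ur+\frac{|B|}N\right). \tag{3}$$

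We use Harris's inequality [2, Theorem 2.15] in the following form. If finitely many events are all increasing, or all decreasing, in a family of independent real variables, then the probability of their intersection is at least the product of their probabilities.

The next lemma produces the determinant. Its first step is the equivalence between threshold models and random graphs used by Kempe et al. [10].

**Lemma 2.4.** *Let $Q$ be a nonnegative $N\times N$ matrix, and let $\xi_1,\dots,\xi_N$ be independent standard exponential variables. Call a nonempty set $J\subseteq[N]$ $Q$-sustained if $\xi_i\le\sum_{j\in J}Q_{ij}$ for every $i\in J$. Then*

$$\mathbb P[\text{no set is }Q\text{-sustained}]\ge D(Q).$$

*Proof.* Assume $\rho(Q)<1$. We compare two models. In the first, $J$ *supports* $i$ if $\xi_i\le\sum_{j\in J}Q_{ij}$. In the second, each directed edge $i\to j$, including loops, is present independently with probability $1-e^{-Q_{ij}}$, and $J$ supports $i$ if there is an edge from $i$ into $J$. In both models support is increasing in $J$, is independent across $i$, and has probability

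$$\pi_i(J)=1-\exp\Big(-\sum_{j\in J}Q_{ij}\Big).$$

Start from $J_0=[N]$, and let $J_{t+1}$ consist of the elements of $J_t$ that $J_t$ supports. This process reaches the empty set exactly when no nonempty set supports all of its own elements.

The process follows a prescribed chain $J_0\supsetneq\dots\supsetneq J_m=\emptyset$ exactly when each $i\in J_t\setminus J_{t+1}$ is supported by $J_{t-1}$ and not by $J_t$. For $t=0$ the first requirement is void. With the convention $\pi_i(J_{-1})=1$, this event has probability

$$\prod_{t<m}\ \prod_{i\in J_t\setminus J_{t+1}}\big(\pi_i(J_{t-1})-\pi_i(J_t)\big)$$

in both models. Summing over chains shows that the probability in the lemma equals the probability that the random graph has no directed cycle.

For a simple directed cycle $\mathcal C$, let $w(\mathcal C)$ be the product of the entries of $Q$ along it. The cycle is present with probability at most $w(\mathcal C)$. A simple cycle of length $k$, traversed $m$ times, gives $k$ rooted closed walks of length $km$, and different cycles give different walks. Hence

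$$\sum_{\mathcal C}\sum_{m\ge1}\frac{w(\mathcal C)^m}{m}\le\sum_{l\ge1}\frac{\operatorname{tr}(Q^l)}{l}=-\log D(Q).$$

In particular every $w(\mathcal C)$ is less than 1. By Harris's inequality, the graph has no cycle with probability at least $\prod_{\mathcal C}(1-w(\mathcal C))\ge D(Q)$. □

*Remark 2.5.* A union bound over $J$ would not give the lemma. One unlikely cycle can support exponentially many sets of indices that have no influence on that cycle.

## 3 Spectral generalization bounds

We first work on the cube. Let $s$ be uniform on $\{\pm1\}^N$, and let $s^J$ denote $s$ with the coordinates in $J$ flipped. A map $\phi:\{\pm1\}^N\to\mathbb R^N$ will play the role of the losses, and $\langle s,\phi(s)\rangle$ that of the generalization gap.

A standard second moment identity suggests what to expect. Suppose for the moment that $\phi_i$ does not depend on $s_i$, and let $\partial_j$ be the derivative of the multilinear extension. Then

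$$\mathbb E\langle s,\phi\rangle^2=\mathbb E\|\phi\|_2^2+\mathbb E\sum_{i\ne j}\partial_j\phi_i\,\partial_i\phi_j .$$

Only cycles of length two appear. Exponential moments will involve cycles of every length.

### 3.1 A determinant inequality on the cube

From now on $\phi$ is arbitrary. We call $(\Gamma,r,B)$ an *influence bound for $\phi$ at $s$* if

$$|\phi_i(s^J)-\phi_i(s)|\le\sum_{j\in J}\Gamma_{ij}\qquad\text{whenever }J\subseteq[N]\setminus B,\ |J|\le r,\ i\in J.$$

Fix $\theta>0$, let $h(t)=e^t/(2\cosh t)$, and define

$$W(s)=\exp\Big(\theta\langle s,\phi(s)\rangle-\frac{\theta^2}2\|\phi(s)\|_2^2\Big),\qquad d_i(s,J)=\log\frac{h(\theta s_i\phi_i(s))}{h(\theta s_i\phi_i(s^J))}.$$

For independent standard exponential variables $\xi_i$, let $q(s)$ be the probability that no nonempty $J$ satisfies

$$\xi_i<d_i(s,J)\qquad\text{for all }i\in J. \tag{4}$$

**Lemma 3.1.** *For every $\phi$ and every $\theta>0$, we have $\mathbb E[q(s)W(s)]\le1$.*

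*Proof.* Let $U_1,\dots,U_N$ be independent and uniform on $(0,1)$. Put $V_i(1)=U_i$ and $V_i(-1)=1-U_i$. Call a vertex $s$ *fixed* if

$$V_i(s_i)<h(\theta s_i\phi_i(s))\qquad\text{for all }i.$$

Since $\cosh t\le e^{t^2/2}$, a given vertex is fixed with probability $\prod_ih(\theta s_i\phi_i(s))\ge2^{-N}W(s)$.

Condition on $s$ being fixed. This is a product event, so the variables

$$\xi_i=\log\frac{h(\theta s_i\phi_i(s))}{V_i(s_i)}$$

are independent standard exponentials. Suppose $s^J$ is also fixed, and let $i\in J$. Then $1-V_i(s_i)<h(-\theta s_i\phi_i(s^J))$. As $h(t)+h(-t)=1$, this says that $V_i(s_i)>h(\theta s_i\phi_i(s^J))$. So $J$ satisfies (4).

Therefore $s$ is the only fixed vertex with probability at least $2^{-N}W(s)q(s)$. These events are disjoint for different $s$, and summing over $s$ completes the proof. □

**Theorem 3.2** (Determinant inequality). *Suppose that $(\Gamma(s),\infty,\emptyset)$ is an influence bound for $\phi$ at $s$, for each $s$. Then for every $\theta>0$,*

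$$\mathbb E\left[D\big(2\theta\Gamma(s)\big)\exp\Big(\theta\langle s,\phi(s)\rangle-\frac{\theta^2}2\|\phi(s)\|_2^2\Big)\right]\le1.$$

*Proof.* The function $\log h$ is 2-Lipschitz, so every nonempty $J$ satisfying (4) is $2\theta\Gamma(s)$-sustained. Lemma 2.4 gives $q(s)\ge D(2\theta\Gamma(s))$, and Lemma 3.1 applies. □

*Remark 3.3.* If $\phi_i$ depends only on $s_1,\dots,s_{i-1}$, we may take $\Gamma$ strictly triangular. The determinant is then 1, and we recover the exponential inequality behind the Azuma–Hoeffding bound.

For bounded $\phi$, the influence bound is needed only near $s$ and away from the exceptional coordinates.

**Lemma 3.4.** *Suppose $|\phi_i|\le L$ for all $i$, and fix $u\ge1$ and $t>0$. With probability at least $1-2e^{-u}$, the following holds: if $\phi$ has an influence bound at $s$ with cost $\varepsilon_u\le t$, then $|\langle s,\phi(s)\rangle|\le11Nt$.*

*Proof.* Take $\theta=u/(4Nt)$. By Lemma 3.1 and Markov's inequality, $q(s)W(s)\le e^u$ with probability at least $1-e^{-u}$. Fix such an $s$, and let $(\Gamma,r,B)$ be an influence bound at $s$ of cost at most $t$. By (3),

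$$\rho(2\theta\Gamma)\le\tfrac12,\qquad 2\theta LN\le r/2.$$

Call $i$ *active* if $\xi_i<2\theta L$. We always have $d_i(s,J)\le\log\big(h(\theta L)/h(-\theta L)\big)=2\theta L$, so a set satisfying (4) consists of active indices. Consider three events.

1. No element of $B$ is active. This has probability $e^{-2\theta L|B|}$.
2. At most $r$ indices are active. This has probability at least $1/2$ by Markov's inequality.
3. No set is $2\theta\Gamma$-sustained. This has probability at least $D(2\theta\Gamma)$ by Lemma 2.4.

On their intersection no nonempty set satisfies (4). All three are increasing in $\xi$, so Harris's inequality gives

$$q(s)\ge\tfrac12e^{-2\theta L|B|}D(2\theta\Gamma).$$

Taking logarithms in $q(s)W(s)\le e^u$ and using (2),

$$\langle s,\phi(s)\rangle\le\frac{u+\log2}{\theta}+2\big(\operatorname{tr}\Gamma+L|B|\big)+4\theta\big(\sigma(\Gamma)^2+NL^2\big).$$

By (3) we have $u(\sigma(\Gamma)^2+NL^2)\le N^2t^2$, and the three terms are at most $8Nt$, $2Nt$ and $Nt$. The same argument applies to $-\phi$. □

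### 3.2 From the cube to learning algorithms

We pass to samples through the paired representation of a double sample, as in [17].

**Theorem 3.5** (Spectral generalization bound). *Consider any deterministic algorithm with i.i.d. data and loss in $[0,L]$, and let $u\ge1$.*

*(a) Fix $t>0$. With probability at least $1-4e^{-u}$ over $(S,S')$, if there is an influence bound at $(S,S')$ with cost $\varepsilon_u\le t$, then $|R(A_S)-R_{\rm emp}(A_S)|\le23t$.*

*(b) With probability at least $1-4\log_2(2n)e^{-u}$, every influence bound $(\Gamma,r,B)$ at $(S,S')$ satisfies*

$$|R(A_S)-R_{\rm emp}(A_S)|\le46\left[\frac{\operatorname{tr}\Gamma+\sigma(\Gamma)\sqrt u+\rho(\Gamma)u}{n}+L\left(\sqrt{\frac un}+\frac ur+\frac{|B|}n\right)\right].$$

*Proof.* Draw $2n$ independent examples $z_i^{+},z_i^{-}$ and independent uniform signs $s\in\{\pm1\}^n$. Then $S=(z_i^{s_i})_i$ and $S'=(z_i^{-s_i})_i$ have the required law. Conditionally on the examples, define

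$$\phi_i(s)=\tfrac12\big[\ell(A_S,z_i^-)-\ell(A_S,z_i^+)\big]. \tag{5}$$

Flipping the coordinates in $J$ turns $S$ into $S^J$. So an influence bound at $(S,S')$ is an influence bound for $\phi$ at $s$. Writing $R'=\frac1n\sum_i\ell(A_S,z_i')$, we have

$$\langle s,\phi(s)\rangle=\frac n2\big(R'-R_{\rm emp}(A_S)\big).$$

By Lemma 3.4, outside an event of probability $2e^{-u}$, an influence bound of cost at most $t$ implies $|R'-R_{\rm emp}(A_S)|\le22t$. By Hoeffding's inequality given $S$, outside another event of probability $2e^{-u}$ we have $|R'-R(A_S)|\le L\sqrt{u/(2n)}$. The latter quantity is smaller than every cost. This proves (a).

For (b), apply (a) to each $t=2^{-k}L$ in $[L/\sqrt n,L]$. There are at most $\log_2(2n)$ such values. Every cost is at least $L/\sqrt n$, and the claim is trivial for costs above $L$. Any other cost $\varepsilon$ satisfies $\varepsilon\le t<2\varepsilon$ for one of these values. □

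Taking $\Gamma=\gamma\mathbf 1\mathbf 1^\top$ in (a) recovers Theorem 2.1, since then $\operatorname{tr}\Gamma=\sigma(\Gamma)=\rho(\Gamma)=n\gamma$.

*Remark 3.6.* Wu and Nichani [18] point out that conditioning on a stable sample destroys independence. Our proof conditions on an event for the auxiliary variables $U_i$, under which they remain independent. As a result, the probability that the sample is stable never enters the bound.

Replacement ties $z_i$ and $z_i'$ to the same row and column of $\Gamma$. Sometimes it is better to insert and delete examples separately. Suppose the algorithm accepts sequences of any length. Draw i.i.d. examples $z_1,\dots,z_{2n}$, and for $T\subseteq[2n]$ let $A_T$ be the output on the subsequence indexed by $T$. A triple with a $2n\times2n$ matrix is a *deletion influence bound at $T$* if

$$|\ell(A_{T\triangle J},z_i)-\ell(A_T,z_i)|\le\sum_{j\in J}\Gamma_{ij}\qquad\text{whenever }J\subseteq[2n]\setminus B,\ |J|\le r,\ i\in J.$$

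**Theorem 3.7.** *Let $T$ be a uniformly random $n$-subset of $[2n]$, independent of the examples, and fix $u\ge1$ and $t>0$. With probability at least $1-6\sqrt n\,e^{-u}$, if there is a deletion influence bound at $T$ with cost $\varepsilon_u\le t$, then $|R(A_T)-R_{\rm emp}(A_T)|\le23t$.*

*Proof.* Apply Lemma 3.4 with $N=2n$, $T=\{i:s_i=1\}$ and $\phi_i(s)=\ell(A_T,z_i)$. Then condition on $|T|=n$. This event has probability at least $1/(2\sqrt n)$, so the failure probability becomes at most $4\sqrt n\,e^{-u}$. On this event $\langle s,\phi(s)\rangle=n(R_{\rm emp}(A_T)-R')$, where $R'$ is the average loss outside $T$. Hoeffding's inequality for $R'$ finishes the proof as before. □

When the matrix does not depend on the sample, single replacements suffice, and their bounds may fail with small probability. The proof uses a coordinatewise repair technique from Lipschitz testing; see [1].

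**Corollary 3.8.** *Let $\Gamma$ be a fixed nonnegative matrix. Suppose that for each $i,j$, with probability at least $1-\delta_1$, replacing $z_j$ by $z_j'$ changes the losses at both $z_i$ and $z_i'$ by at most $\Gamma_{ij}$. Then for $u\ge1$, with probability at least $1-4e^{-u}-n^{3/2}\delta_1$,*

$$|R(A_S)-R_{\rm emp}(A_S)|\le24\,\varepsilon_u(\Gamma,\infty,\emptyset).$$

*Proof.* Fix the $2n$ examples and an index $i$. For a function $f$ on the cube, put

$$v_j(f)=\mathbb E_s\big(|f(s)-f(s^{\{j\}})|-\Gamma_{ij}\big)_+ .$$

Let $P_j$ act on each edge in direction $j$ by moving its two values $x,y$ toward each other, each by $(|x-y|-\Gamma_{ij})_+/2$. Then $v_j(P_jf)=0$ and $\mathbb E_s|P_jf-f|=v_j(f)/2$.

This map of the pair $(x,y)$ is continuous and piecewise affine, with linear part $I$ or $\frac12\mathbf 1\mathbf 1^\top$. It therefore multiplies the difference of any two pairs by a doubly stochastic matrix. Applying this to two parallel edges and using convexity gives $v_k(P_jf)\le v_k(f)$ for $k\ne j$.

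Let $\phi$ be as in (5), and put $\tilde\phi_i=P_n\cdots P_1\phi_i$. Then $|\tilde\phi_i|\le L$, every $v_j(\tilde\phi_i)$ vanishes, and

$$\mathbb E_s|\tilde\phi_i-\phi_i|\le\tfrac12\sum_jv_j(\phi_i).$$

So $(\Gamma,\infty,\emptyset)$ is an influence bound for $\tilde\phi$ at every vertex. Averaged over the examples, each $v_j(\phi_i)$ is at most $L\delta_1$. By Markov's inequality, $\sum_i|\tilde\phi_i-\phi_i|\le L\sqrt n/2$ except with probability $n^{3/2}\delta_1$. Now repeat the proof of Theorem 3.5(a), applying Lemma 3.4 to $\tilde\phi$. The repair adds at most $L/\sqrt n\le\varepsilon_u$ to the gap. □

In particular, a $(\gamma,\delta_1)$ weakly hypothesis stable algorithm has gap $O(\gamma u+L\sqrt{u/n})$ with probability $1-4e^{-u}-n^{3/2}\delta_1$. At confidence $1-1/n$, the bound of [18, Theorem 3.7] contains the term $L\delta_1^{1/(16\log n)}$, which does not vanish for polynomially small $\delta_1$. Here $\delta_1\le n^{-3}$ is enough.

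### 3.3 Sharpness of the inequalities on the cube

The following examples show that the determinant, the long cycles and the radius term are all needed. Part (b) is a product construction of the kind used for guessing games [8]. Part (c) is a standard ball-carving construction.

**Proposition 3.9.**

*(a) Let $H$ be any nonnegative square matrix, and let $\theta>0$ satisfy $\theta\rho(H)<2$. There are maps $\phi^{(k)}$ with constant influence bounds $(\Gamma^{(k)},\infty,\emptyset)$, where $\Gamma^{(k)}$ has the same nonzero eigenvalues as $H$, such that*

$$\liminf_{k\to\infty}\mathbb E\,W\ge1/D(\theta H/2).$$

*(b) Let $g\ge3$ and $N=g^k$. There is a map $\phi$ into $\{\pm1\}^N$ with a constant influence bound $(\Gamma,\infty,\emptyset)$ such that $\operatorname{tr}\Gamma^m=0$ for $1\le m<g$, and yet $\mathbb P[\langle s,\phi(s)\rangle=N]=2^{-(g-1)^k}$.*

*(c) If $1\le u\le r\le c\sqrt{Nu}$, there is a map $\phi$ into $\{\pm1\}^N$ with $\langle s,\phi(s)\rangle\ge cNu/r$ for all $s$, such that $(0,r,\emptyset)$ is an influence bound at $s$ with probability at least $e^{-u}$.*

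In (a), Theorem 3.2 gives $\mathbb EW\le1/D(2\theta H)$. So the determinant is the right quantity for the spectrum of every nonnegative matrix, up to a factor 4 in its argument. In (b) the probability is $e^{-o(N)}$ for fixed $g$, so the absence of short cycles does not give an Azuma–Hoeffding tail.

*Proof.* (a) Take one block of $k$ coordinates for each row of $H$, and let $x_a$ be $k^{-1/2}$ times the sum of the signs in block $a$. For $i$ in block $a$, put $\phi_i=(Hx)_a/(2\sqrt k)$. For $j$ in block $b$ we can take $\Gamma_{ij}=H_{ab}/k$, and this matrix has the required eigenvalues. Moreover,

$$W=\exp\big(\tfrac12\|x\|_2^2-\tfrac12\|(I-\theta H/2)x\|_2^2\big).$$

For standard Gaussian $x$ this has expectation $1/\det(I-\theta H/2)$. The central limit theorem and Fatou's lemma give the claim.

(b) Index the coordinates by $\mathbb Z_g^k$, and put $\phi_i(s)=\prod_vs_{i+v}$, where $v$ ranges over the nonzero vectors of $\{0,1\}^k$. Take $\Gamma_{i,i+v}=2$ and all other entries zero. A closed walk needs at least $g$ steps, so the traces vanish.

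Write $s_i=(-1)^{x_i}$, and let $P$ be the cyclic shift on $\mathbb Z_g$. Then $\langle s,\phi(s)\rangle=N$ exactly when $(I+P)^{\otimes k}x=0$ over $\mathbb F_2$. This matrix has rank $(g-1)^k$.

(c) Let $p(a)=\mathbb P[\sum_is_i\ge a]$. We use the standard binomial estimate $p(2\epsilon N)\ge e^{-C\epsilon^2N}$, valid for $N^{-1/2}\le\epsilon\le1/4$ with some $C\ge1$. Take $\epsilon=u/(8Cr)$. If $c$ is small enough, then $\epsilon$ is in this range and $\epsilon N\ge4r$.

The interval $[\epsilon N,2\epsilon N]$ contains at least $\epsilon N/(8r)$ consecutive intervals of length $4r$. So the midpoint $a$ of one of them satisfies

$$p(a+2r)/p(a-2r)\ge e^{-8C\epsilon r}=e^{-u}.$$

Order the vertices of the cube at random, and let $\phi(s)$ be the first $v$ with $\langle s,v\rangle\ge a$. If the first $v$ with $\langle s,v\rangle\ge a-2r$ also has $\langle s,v\rangle\ge a+2r$, then $\phi$ is constant within Hamming distance $r$ of $s$. For each $s$ this has probability at least $e^{-u}$. Hence some ordering works for at least an $e^{-u}$ fraction of the vertices. □

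## 4 Applications

We give two applications in which the influence matrix can have a large norm and small eigenvalues. In the first, it depends on the whole sample through the learned predictor.

### 4.1 Classification error of stable scores

Let $z=(x,y)$ with $y\in\{\pm1\}$. The algorithm outputs a real score $f_S$, and the loss is $\mathbf 1\{yf_S(x)\le0\}$. Say that the scores are *$(\gamma,r)$-stable at $S$* if $\|f_{\tilde S}-f_S\|_\infty\le k\gamma$ whenever $\tilde S$ differs from $S$ in $k\le r$ places.

For a kernel bounded by 1, soft margin SVMs and logistic regression with ridge parameter $\lambda$ have this property at every $S$, with $r=\infty$ and $\gamma=O(1/(\lambda n))$ [3].

The property can also come from the sample, as proposed in [18, Section 4.2]. Suppose the algorithm minimizes an empirical surrogate risk over a class of bounded functions, with a surrogate loss that is 1-Lipschitz in the score. Suppose that at $S$ the surrogate risk of each $f$ exceeds the minimum by at least $\frac\lambda2\|f-f_S\|_\infty^2$. Comparing the two minimizers gives $\frac{\lambda n}2d^2\le2kd$ for $d=\|f_{\tilde S}-f_S\|_\infty$. So the scores are $(4/(\lambda n),\infty)$-stable at $S$.

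Even with stable scores, one replacement can change the zero-one loss by 1. The next theorem bounds the gap by a quantity computed from the training scores.

**Theorem 4.1.** *Fix $\gamma>0$, $r\in[1,\infty]$ and $\delta\in(0,1)$, and let $u=\log(9\log_2(2n)/\delta)$. With probability at least $1-\delta$, if the scores are $(\gamma,r)$-stable at $S$, then the zero-one risks satisfy*

$$|R(f_S)-R_{\rm emp}(f_S)|\le C\left(\frac1n\sum_{i=1}^n\min\Big\{1,\frac{\gamma u}{|f_S(x_i)|}\Big\}+\sqrt{\frac un}+\frac ur\right).$$

*Proof.* Put $K=552u$, $\psi(m)=K\gamma/(K\gamma+|m|)$ and $\kappa=\sqrt{u/n}+u/r$. If $|m-m'|\le k\gamma$, then

$$|\psi(m')-\psi(m)|=\psi(m)\psi(m')\frac{\big||m|-|m'|\big|}{K\gamma}\le\frac{k\psi(m)}K. \tag{6}$$

If moreover the scores $m$ and $m'$ give different zero-one losses, then $|m|\le k\gamma$, and so

$$1\le\psi(m)+\frac{k\psi(m)}K. \tag{7}$$

Let $\Psi$ and $\Psi'$ be the averages of $\psi(f_S(x))$ over $S$ and $S'$. Put

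$$\psi_i=\psi(f_S(x_i))+\psi(f_S(x_i')),\qquad\Gamma_{ij}=2\psi_i/K.$$

This matrix has rank one, and $\operatorname{tr}\Gamma=\sigma(\Gamma)=\rho(\Gamma)=2n(\Psi+\Psi')/K$.

Apply Theorem 3.5(b) to the zero-one loss and to the auxiliary loss $\psi(f_S(x))$. Apply also Hoeffding's inequality in the form $\Psi'\le\mathbb E_x\psi(f_S(x))+\sqrt{u/n}$. The three conclusions hold together with probability at least $1-\delta$. Assume that they hold and that the scores are stable at $S$.

By (6), $(\Gamma,r,\emptyset)$ is an influence bound for the auxiliary loss. Its cost is at most $6u(\Psi+\Psi')/K+\kappa$. Therefore

$$\Psi'-\Psi\le\tfrac12(\Psi+\Psi')+47\kappa,\qquad\text{that is,}\qquad\Psi'\le3\Psi+94\kappa.$$

Now let $B=\{i:\psi_i\ge1/2\}$, so that $|B|\le2n(\Psi+\Psi')$. For $i\notin B$, (7) shows that $k\le r$ replacements can change the zero-one loss at $z_i$ or $z_i'$ only if $1\le2k\psi_i/K$. Thus $(\Gamma,r,B)$ is an influence bound for the zero-one loss, with cost at most $3(\Psi+\Psi')+\kappa$.

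The gap is therefore at most $C(\Psi+\kappa)$. Finally, $\psi(m)\le552\min\{1,\gamma u/|m|\}$. □

For comparison, take uniformly stable scores, and let $F(\mu)$ be the fraction of training scores in $[-\mu,\mu]$. The classical argument [3] applies a uniform stability bound to a ramp loss of width $\mu$. With Theorem 2.1, it bounds the gap by

$$F(\mu)+C\gamma u/\mu+C\sqrt{u/n}.$$

The sum in Theorem 4.1 is at most $F(\mu)+\gamma u/\mu$ for every $\mu$, and it can be much smaller. Suppose $\gamma u\le1/2$ and $F(\mu)\asymp\mu$ for $\gamma u\le\mu\le1$. The ramp argument then gives a stability term of order $\sqrt{\gamma u}$, while our sum is at most

$$\int_0^1F(\gamma u/t)\,dt=O\Big(\gamma u\log\frac1{\gamma u}\Big).$$

For $\gamma\asymp n^{-1/2}$, the bound improves from $\tilde O(n^{-1/4})$ to $\tilde O(n^{-1/2})$.

A term linear in $\gamma$ is necessary. Let $x$ be uniform on $[-1,1]$, let $y$ be an independent uniform sign, and let $\gamma\le1$. Put $f_S(x)=x+\gamma y_i/2$ if $i$ is the first index with $x_i=x$, and $f_S(x)=x$ if there is none. These scores are $(\gamma,\infty)$-stable at every sample, and the expected gap is $\gamma/4$.

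### 4.2 Distribution-dependent bounds for SGD

Influence often factors into how far one example moves the parameters and how sensitive another example's loss is to them. In that case the bound involves only the influence of an example on itself.

**Theorem 4.2.** *Let $a,b$ be finite nonnegative functions on the example space, and let the algorithm accept sequences of any length. Suppose that deleting an example $z'$ from any sequence changes the loss at any $z$ by at most $a(z)b(z')$. For $\delta\in(0,1)$, let $u=\log(7\sqrt n/\delta)$. Then with probability at least $1-\delta$,*

$$|R(A_S)-R_{\rm emp}(A_S)|\le69\left(\mathbb E_z\min\{L,\;u\,a(z)b(z)\}+L\sqrt{\frac un}\right).$$

*Proof.* Work in the setting of Theorem 3.7. Let $X_i=\min\{L,u\,a(z_i)b(z_i)\}$, and put

$$B=\{i:u\,a(z_i)b(z_i)>L\},\qquad\Gamma_{ij}=a(z_i)b(z_j)\mathbf 1\{j\notin B\}.$$

By the triangle inequality, $(\Gamma,\infty,B)$ is a deletion influence bound. The matrix has rank at most one and trace $\sum_{j\notin B}a(z_j)b(z_j)$. So the cost is at most

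$$\frac3{2n}\sum_{i\le2n}X_i+L\sqrt{\frac u{2n}}.$$

By Hoeffding's inequality, $\sum_iX_i\le2n\,\mathbb EX_1+L\sqrt{nu}$ with probability at least $1-e^{-u}$. Apply Theorem 3.7 with $t=3\,\mathbb EX_1+3L\sqrt{u/n}$. □

Now run projected SGD on a closed convex subset of a Hilbert space, from a fixed starting point, for $m$ passes through the sample in its given order. In pass $k$, example $z$ triggers the update

$$w\leftarrow\Pi\big(w-\eta_k(z)\nabla f(w,z)\big).$$

Assume that $f(\cdot,z)$ is convex, $G(z)$-Lipschitz and $\beta(z)$-smooth, and that $0\le\eta_k(z)\le2/\beta(z)$. Assume also that the evaluation loss $\ell(\cdot,z)\in[0,L]$ is $G(z)$-Lipschitz.

Each update is nonexpansive [9] and moves the iterate by at most $\eta_k(z)G(z)$. Theorem 4.2 therefore applies to the last iterate with $a=G$ and $b=G\sum_k\eta_k$. With probability at least $1-\delta$,

$$|R(A_S)-R_{\rm emp}(A_S)|\le69\left(\mathbb E_z\min\Big\{L,\;u\,G(z)^2\sum_{k=1}^m\eta_k(z)\Big\}+L\sqrt{\frac un}\right).$$

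This is a distribution-dependent high probability bound of the kind requested in [18, Section 5], for smooth convex training losses. It needs no uniform bound or moment assumption on $G$. The bound of [7] uses a worst-case Lipschitz constant, and the data-dependent bounds of [12] hold in expectation.

For example, let $f(w,z)=\varphi(\langle w,x\rangle,y)$ with $x\ne0$, where $\varphi$ is convex, 1-Lipschitz and 1-smooth in its first argument. Use the normalized step $\eta/\|x\|^2$ with $\eta\le2$. The influence of $z_j$ on $z_i$ is then bounded by $m\eta\|x_i\|/\|x_j\|$, which can be arbitrarily large. These ratios cancel around every cycle, and the gap is $O(m\eta u+L\sqrt{u/n})$ for every distribution of the features.

## 5 Discussion

Theorem 3.5 replaces the stability coefficient by the eigenvalues of an influence matrix at the realized sample. Two steps make this possible. Lemma 3.1 weights each vertex by the probability that it is the unique fixed point, which allows the hypothesis to vary with the sample. Lemma 2.4 bounds that probability using cycles alone.

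The results have three limitations.

- Sample-dependent influence bounds must control simultaneous replacements. Proposition 3.9(c) shows that this is unavoidable on the cube when the hypothesis is imposed only at the realized vertex.
- The entries of $\Gamma$ are nonnegative, so the bounds do not benefit from cancellation among influences.
- Proposition 3.9(a) establishes sharpness of the exponential inequality. We do not claim that (1) is optimal for every individual matrix when the loss is bounded.

One question left open is whether single replacements suffice when their influence matrix has small eigenvalues at *every* sample, while still varying with the sample. For Boolean maps whose local influence graphs have no cycles, the theorem of Shih and Dong [16] gives a unique fixed point. A quantitative version of that theorem could answer the question.
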